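# One-Pass Blind Separation of Bounded Sources with Bounded Densities: The Best Convergence Exponent for a Given Memory

Claude

*Autonomous unpublished manuscript*

Basak and Amari (1999) proposed an online rule that aims at squared error $O(1/T^2)$ in separating uniformly distributed sources from $T$ samples. This article determines how far other sources and other algorithms can raise that exponent. The number of sources is fixed, and the mixture is orthogonal and noiseless. Each source has bounded range and bounded density, and its law is known only up to a small Lipschitz distortion of the amplitude. For all such sources, every one-pass algorithm with $b\ge\log T$ bits of memory has worst-case mean squared error at least $c/(T\min\{b\log T,T\})^2$. For one fixed law, uniform on a compact set, this bound is attained up to logarithmic factors whenever $b\ge\log^7T$. The best exponent is therefore $2$ with polylogarithmic memory, $2+2\beta$ with $T^\beta$ bits ($0<\beta\le1$), and $4$ with unlimited memory.

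## 1 Introduction

In blind separation, independent signals are to be recovered from an unknown linear mixture without exact knowledge of their distributions. For regular source densities, the best squared error from $T$ samples is of order $1/T$ (Amari & Cardoso, 1997; Chen & Bickel, 2006).

Basak and Amari (1999) pointed out that faster convergence is possible when the Fisher information is infinite, and they took the uniform distribution as a typical case. They argued that a hypothetical estimator, which rotates a hypercube to contain all past samples, has squared error $O(1/T^2)$. They imitated it by an online rule, while cautioning that the estimator itself might not be realizable online. This raises two questions. Can other bounded densities be separated faster than $1/T^2$? If so, can it be done without storing the samples?

Related work has followed several directions. Contrasts based on ranges were developed for bounded sources (Pham, 2000; Vrins, Lee, & Verleysen, 2007). Adaptation to unknown nonregular densities has been studied for a location parameter, with no limit on memory (Kao, Xu, & Zhang, 2024; Compton & Valiant, 2025). Memory lower bounds are known for estimating a whole function (Quan & Lin, 2022) and for finding a nongaussian direction in high dimension (Dudeja & Hsu, 2024; Pensia, Gupta, Verchand, Sharan, & Vedantam, 2026). Closest to this article are the bounds for detecting repetitions in a stream, where memory times sample size must be comparable to the alphabet size (Diakonikolas, Gouleakis, Kane, & Rao, 2019; Jaeger & Tessaro, 2019; Dinur, 2020).

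We answer both questions for a fixed number of orthogonally mixed, noiseless sources with bounded range and density, whose laws are known up to a small Lipschitz distortion. For $\log^7T\le b\le T$, the most favorable source has squared error $(Tb)^{-2}$, up to logarithmic factors, when one pass and $b$ bits are allowed. Theorem 1 gives the example. Theorem 2, the main result, gives the lower bound for *every* source in this class. In particular, a rule that keeps only a weight matrix, with $O(\log T)$ bits per entry, cannot have worst-case squared error of smaller order than $1/(T^2\log^4T)$. Thus the exponent proposed by Basak and Amari is the limit for such online rules, while stored samples can double it.

The example combines the bipartite collision method of Diakonikolas et al. (2019) with differencing of neighboring observations (Yatchew, 1997). The lower bound starts from the information argument of Diakonikolas et al. (2019) and Jaeger and Tessaro (2019). That argument, followed by a Fisher information bound, gives only about $T^{-3}b^{-2}$. The new step recovers the missing factor $T$. It splits the score into spatial scales and shows that a small memory retains little of each part.

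## 2 Separation with Limited Memory

Fix $n\ge2$. The observations are

$$x(t)=As(t),\qquad s_i(t)=\varphi_i(u_i(t)),\qquad t=1,\dots,T, \tag{2.1}$$

where $A$ is an unknown orthogonal $n\times n$ matrix. All the $u_i(t)$ are independent, and $u_i(t)$ has a known *reference law* $\mu_i$ on $[0,1]$ with density at most $D$. The distortions $\varphi_i$ are unknown members of

$$\mathcal D_\varepsilon=\{\varphi:\ \|\varphi-\mathrm{id}\|_\infty\le\varepsilon,\ \ \mathrm{Lip}(\varphi-\mathrm{id})\le\varepsilon\},\qquad 0<\varepsilon\le\tfrac12. \tag{2.2}$$

Since $\varepsilon$ may be arbitrarily small, this is a mild form of blindness. A lower bound for this class also holds for every larger class of sources.

### 2.1 Error Measure

A *$b$-bit algorithm* starts from a fixed state $Z_0$, computes

$$Z_t=f_t(Z_{t-1},x(t)) \tag{2.3}$$

in a set of at most $2^b$ states, and outputs a matrix $W$ determined by $Z_T$. The maps are arbitrary measurable functions. They may depend on $T$, $\varepsilon$, the reference laws, and a random seed that costs no memory. We write $b=\infty$ for unrestricted estimators.

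The squared error and the optimal risk are

$$\ell(W,A)=\min_P\|WA-P\|_F^2,\qquad R(T,b)=\inf\ \sup_{A,\varphi_1,\dots,\varphi_n}\mathbb E\,\ell(W,A), \tag{2.4}$$

where $P$ runs over signed permutation matrices and the infimum is over $b$-bit algorithms. Throughout, $h_j=2^{-j}$, logarithms are natural unless a base is shown, and $c,C$ are positive constants that may change from line to line.

### 2.2 A Uniformly Distributed Source with Many Scales

For $j\ge20$, let $K_j=\lfloor 2^j/(16j^2)\rfloor$. *Region $j$* consists of $K_j$ closed intervals of length $h_j$, called *teeth*, each followed by a gap of length $15h_j$. Place regions $20,21,\dots$ one after another, starting at $0$. Their total length is less than $1/19$.

Let $\Omega_0$ be the closure of the union of the teeth, let $\Omega=\Omega_0\cup(1-\Omega_0)$, and let $\nu$ be the uniform distribution on $\Omega$. This compact set has positive measure, so $\nu$ has a bounded density.

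Let $p_j$ be the $\nu$-mass of region $j$ and $Q_j$ the mass to its left. Then $p_j\ge1/(32j^2)$ and $K_j\ge60$. Each tooth of region $j$ has mass at least $h_j$ and is at distance at least $15h_j$ from the rest of $\Omega$.

### 2.3 Formulation of the Learning Rule

Let all reference laws equal $\nu$, and let $\log^7T\le b\le T$. Put

$$m=\Big\lfloor\frac{c_1b}{\log T}\Big\rfloor,\qquad T_1=\Big\lfloor\frac{T}{8\log T}\Big\rfloor,\qquad N=\lceil C_1\log T\rceil. \tag{2.5}$$

Let $J$ be the largest integer with $h_J\ge C_2\log^5T/(Tb)$. The constants $c_1\le1/8$, $C_1$, $C_2$, and $j_1\ge20$ depend only on $n$ and are chosen in section 3.

First store $m$ samples, and choose an orthogonal $W$ that minimizes the sum of the empirical ranges of the outputs $y_i=(Wx)_i$. This is a range contrast of the kind used by Pham (2000) and Vrins et al. (2007). Then perform the following stage for $j=j_1,\dots,J$, with fresh samples and the current $W$.

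1. Read $m$ samples. For each $i$, sort the values of $y_i$. Keep as *anchors* those whose rank, divided by $m$, lies in the middle third of $[Q_j,Q_j+p_j]$.
2. Read $T_1$ more samples. A sample is a *match* for output $i$ if $y_i$ is within $4h_j$ of an anchor of that output. For the first $N$ matches, record $y$ and the residual $r=y_i-a$, where $a$ is the first such anchor in the list.
3. From the records of output $i$, compute $V_{ik}=\widehat{\mathrm{Cov}}(r,y_k)/\widehat{\mathrm{Var}}(y_k)$ for $k\ne i$, and set $V_{ii}=0$. Update

$$W\leftarrow W-VW, \tag{2.6}$$

and normalize each row to unit length.

If a step is undefined, $W$ is left unchanged. Anchors and records are discarded after each stage. All stored real numbers are rounded to multiples of $T^{-5}$.

## 3 Theoretical Analysis of the Rate of Convergence

The position of a tooth is unknown, but it cancels when two samples from that tooth are subtracted. Each stage uses such pairs to halve the error.

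**Theorem 1.** *Let all reference laws equal $\nu$. There are $C$ and $T_0$, depending only on $n$, such that for $0<\varepsilon\le1/2$, $T\ge T_0$, and $b\ge\log^7T$,*

$$R(T,b)\le\frac{C\log^{10}T}{(T\min\{b,T\})^2}. \tag{3.1}$$

**Proof.** We may assume $b\le T$. For large $T$ we have $j_1\le J\le2\log_2T$ and $m\le T_1$, so the rule reads at most $T$ samples. It stores $O(m+N)$ numbers of $O(\log T)$ bits each. These fit in $b$ bits if $c_1$ is small. We first ignore rounding.

Put $\lambda=1/(3\sqrt n)$. We show that, with probability at least $1-T^{-5}$, there is a signed permutation $P$ for which

$$\|WA-P\|_F\le\lambda h_j \tag{3.2}$$

holds at the start of every stage $j$, and holds with $j=J+1$ at the end.

*Initialization.* Let $d_k=\varphi_k(1)-\varphi_k(0)\ge1/2$, and fix $0<\delta\le1/8$. Every neighborhood of $0$ and of $1$ has positive $\nu$-mass. Hence, except with probability $2^ne^{-cm}$, each vertex of the box $\prod_k[\varphi_k(0),\varphi_k(1)]$ is within $\delta$, in every coordinate, of one of the first $m$ source vectors.

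The range of output $i$ is then at least $\sum_k|(WA)_{ik}|(d_k-2\delta)$. The matrix $A^{-1}$ has total range at most $\sum_kd_k$, so the minimizer satisfies

$$\sum_k(d_k-2\delta)\Big(\sum_i|(WA)_{ik}|-1\Big)\le2n\delta. \tag{3.3}$$

All terms are nonnegative. Moreover, an orthogonal matrix whose columns all have $\ell^1$ norm $1$ is a signed permutation. By compactness, a sufficiently small $\delta$ gives equation 3.2 for $j=j_1$.

Since $\nu$ is symmetric, we can relabel and reflect the sources so that $P=I$. Each $s_i$ remains an increasing function of a variable $u_i\sim\nu$, with slopes in $[1/2,3/2]$ and $|s_i|\le3/2$.

*Anchors.* Suppose that equation 3.2 holds at stage $j$, and write $h=h_j$ and $WA=I+\Gamma$. Then $|y_i-s_i|\le h/2$. Consequently:

- if two values of $u_i$ lie in the same tooth of region $j$, the outputs differ by at most $2.5h$;
- if two values of $u_i$ differ by at least $15h$, the outputs differ by at least $6.5h$, in the same direction.

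Call a tooth *central* if it lies between the quantiles $Q_j+0.4p_j$ and $Q_j+0.6p_j$. There are at least $K_j/6$ central teeth. By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical distribution function of the $m$ values of $u_i$ is uniformly within $p_j/20$ of the true one, except with probability

$$2e^{-mp_j^2/200}\le 2e^{-c\log^2T}.$$

In that case all anchors come from region $j$, and every sample in a central tooth is an anchor.

Until half of the central teeth have been hit, each sample hits a new one with probability at least $p_j/12$. By Chernoff's bound, except with probability $e^{-mp_j/96}$, the teeth containing anchors have total mass at least

$$\frac{p_j}{24}\min\{1,mh\}. \tag{3.4}$$

*Matches.* Condition on such anchors. A new sample is a match exactly when $u_i$ lies in one of these teeth, and its anchor $a$ depends only on that tooth. By equation 3.4 and $h\ge h_J$, the expected number of matches is at least $cc_1C_2\log T$. If $C_2$ is large enough in terms of $c_1$ and $C_1$, there are at least $N$ matches except with probability $T^{-6}$.

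Given which samples are matches, their source vectors are independent and have been conditioned only on $s_i$. The other components therefore keep their laws and their independence. Since

$$r=\big((1+\Gamma_{ii})s_i-a\big)+\sum_{k\ne i}\Gamma_{ik}s_k,$$

and the first term is a function of $s_i$, a match satisfies

$$\mathrm{Cov}(r,s_k)=\Gamma_{ik}\mathrm{Var}(s_k),\qquad k\ne i. \tag{3.5}$$

Here $|r|\le4h$, and $\mathrm{Var}(s_k)$ is at least a quarter of the variance of $\nu$. Fix $\tau>0$. For large $C_1$, Hoeffding's inequality puts the empirical first and second moments of $(r/h,s_k)$ within $\tau$ of their means, except with probability $T^{-6}$. Replacing $s_k$ by $y_k$ changes these moments by $O(h)$. For small $\tau$ and $h$, this gives

$$|V_{ik}-\Gamma_{ik}|\le C(\tau+h)h,\qquad k\ne i. \tag{3.6}$$

*Update.* The matrix $(I-V)(I+\Gamma)$ has off-diagonal entries $O((\tau+h)h)$ and diagonal entries at least $1/2$. Corresponding rows of $W$ and $WA$ have the same length. After normalization, therefore,

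$$\|WA-I\|_F\le C(\tau+h)h\le\lambda h/4,$$

provided that $\tau$ is small and $j_1$ is large. This proves equation 3.2 for $j+1$, with a factor of two to spare.

Rounding changes the stored samples, anchors, records, and weights by $O(T^{-5})=o(h_J^2)$. The margins above absorb these changes. In particular, matching still depends only on the tooth.

The total failure probability is at most $T^{-5}$ for large $T$, and the loss is always bounded by a constant. The risk is thus at most $h_J^2+CT^{-5}$, which proves equation 3.1. ∎

## 4 Limit on the Rate for Arbitrary Sources

**Theorem 2.** *Let $n\ge2$ and $0<\varepsilon\le1/2$. Let $\mu_1,\dots,\mu_n$ be any laws on $[0,1]$ with densities at most $D$. There are $c>0$ and $T_0$, depending only on $D$ and $\varepsilon$, such that for $T\ge T_0$ and $\log T\le b\le\infty$,*

$$R(T,b)\ge\frac{c}{(T\min\{b\log T,T\})^2}. \tag{4.1}$$

The reference laws may depend on $T$ and $b$. In the proof, constants denoted by $C$ depend only on $D$ and $\varepsilon$.

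### 4.1 Reduction to a Shear

Consider the stream

$$(y_t,z_t),\qquad y_t=\varphi(u_t)+\theta z_t. \tag{4.2}$$

The $u_t$ are i.i.d. with a law $\mu$ on $[0,1]$ of density at most $D$. The $z_t$ are i.i.d., independent of the $u_t$, and bounded by $2$ in absolute value. The function $\varphi$ is drawn once, independently, from a prior.

**Proposition 1.** *For each $\delta>0$ there are $c_0>0$ and $T_0$, depending only on $D,\varepsilon,\delta$, with the following property. For $T\ge T_0$ and $b\ge\log T$ there is a prior on $\mathcal D_\varepsilon$ such that, for all such laws of $u_t,z_t$ and every $b$-bit algorithm with output $F\in[0,1]$,*

$$|\mathbb E_\theta F-\mathbb E_0F|\le\delta\qquad\text{whenever}\qquad|\theta|\le\theta_0:=\frac{c_0}{T\min\{b\log T,T\}}. \tag{4.3}$$

**Proof of Theorem 2.** Take $\delta=1/6$, and draw $\varphi_1,\dots,\varphi_n$ independently from this prior. Given a separation algorithm, let $F$ be the indicator of $\ell(W,I)\ge\theta_0^2/4$. For any matrix $M$, let $g(M)$ be the mean of $F$ on the stream $Ms(t)$.

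Let $S_{12}(\theta)$ be the shear that adds $\theta s_2$ to $s_1$, and define $S_{21}(\theta)$ likewise. Condition on $\varphi_2$ and on the sources $3,\dots,n$, and absorb $M$ into the algorithm. Proposition 1 then gives

$$|g(MS_{12}(\theta))-g(M)|\le1/6\qquad\text{for }|\theta|\le\theta_0.$$

The same holds for $S_{21}$. The rotation through $\theta_0$ in the first coordinate plane has the classical factorization

$$A_0=S_{12}\big(-\tan\tfrac{\theta_0}2\big)\,S_{21}(\sin\theta_0)\,S_{12}\big(-\tan\tfrac{\theta_0}2\big).$$

Hence $|g(A_0)-g(I)|\le1/2$.

For small $\theta_0$, the distance from $A_0$ to every signed permutation is at least $\theta_0$. Thus $F=0$ implies $\ell(W,A_0)\ge\theta_0^2/4$. The Bayes risks at $I$ and $A_0$ therefore sum to at least

$$\frac{\theta_0^2}4\big(g(I)+1-g(A_0)\big)\ge\frac{\theta_0^2}8.$$

This proves equation 4.1. ∎

It remains to prove Proposition 1. By conditioning on the seed, we may take the algorithm to be deterministic. Appendix C treats unrestricted estimators, which covers the case $b\log T\ge T$. In the rest of this section, $\log T\le b\le T$.

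### 4.2 Random Distortions

At level $j$, the *nodes* are the points $kh_j\in[0,1]$, and the *cells* are the half-open intervals between them. A point *touches* the two end nodes of its cell. Let

$$\Lambda_{j,k}(u)=\max\{0,1-|u/h_j-k|\}.$$

A *level-$j$ spline* is a linear combination of these hat functions. It is also a spline at every finer level.

Let $\rho_{j,u}$ be the sum of the two hats at the nodes touched by $u$. It equals $1$ on the cell of $u$ and vanishes at distance $2h_j$ or more from $u$. Also $\rho_{0,u}\equiv1$.

Fix $0<\gamma\le1/(24D)$. In this section, $J$ is the integer with $\gamma/(2Tb)<h_J\le\gamma/(Tb)$. Put $\alpha=\varepsilon/(20\log T)$ and $a_j=\alpha h_j$, and let

$$\varphi=\mathrm{id}+\Phi+\Phi^*,\qquad\Phi=\sum_{j=0}^Ja_j\sum_k\eta_{j,k}\Lambda_{j,k},\qquad\Phi^*=a_J\sum_k\eta^*_k\Lambda_{J,k}. \tag{4.4}$$

All coefficients are independent, with the Laplace density $\frac12e^{-|x|}$.

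On a level-$J$ cell, both the value and the slope of $\Phi+\Phi^*$ are bounded by $\alpha$ times the sum of the absolute values of $2(J+2)$ coefficients. We have $\mathbb Ee^{|\eta|/2}=2$, and $2^J\le T^3$ for large $T$. Therefore

$$\mathbb P(\varphi\notin\mathcal D_\varepsilon)\le2^J\,2^{2(J+2)}\,T^{-10}\le16/T.$$

The prior in Proposition 1 is this law conditioned on $\varphi\in\mathcal D_\varepsilon$. We work with the unconditioned law, at a cost of at most $32/T$ in equation 4.3.

Adding the constant $\theta\,\mathbb Ez_t$ to $\varphi$ amounts to shifting the two level-$0$ coefficients. This changes the prior by at most $C|\theta|/\alpha$ in total variation. At that cost, and after rescaling $\theta$ by a constant, we may assume

$$\mathbb Ez_t=0,\qquad|z_t|\le1.$$

### 4.3 Refreshing the Finest Level

Let $\xi_t\in\mathbb R^2$ be the pair of coefficients $\eta^*$ touched by $u_t$, and put $\omega_t=(u_t,z_t,\xi_t)$. In the *refreshed model*, each $\xi_t$ is replaced by a new independent pair of Laplace variables.

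Condition on $\Phi$. In both models $\omega_t$ has the same law, and $Z_t$ is the same function of $(Z_{t-1},\omega_t)$. In the refreshed model, $\omega_t$ is independent of $Z_{t-1}$. By the chain rule and data processing, step $t$ increases the Kullback–Leibler divergence of the original state law from the refreshed one by at most

$$I(\omega_t;Z_{t-1})=\sum_k\mu(\text{cell }k)\,I(\eta^*_k,\eta^*_{k+1};Z_{t-1})\le2Dh_Jb. \tag{4.5}$$

The mutual informations refer to the original model. For the inequality, treat even and odd $k$ separately. In each class the pairs are independent, so their informations sum to at most the entropy of $Z_{t-1}$.

By Pinsker's inequality, refreshing changes $\mathbb E_\theta F$ by at most $\sqrt{D\gamma}$, for every $\theta$. From now on we use the refreshed model and write $G(\theta)=\mathbb E_\theta F$.

### 4.4 Decomposition of the Derivative

Condition on $u=(u_t)$ and $z=(z_t)$. The output $F$ is then a bounded function of $y\in\mathbb R^T$. Shifting both entries of $\xi_t$ by $v_t/a_J$ shifts $y_t$ by $v_t$. The Laplace density is absolutely continuous with an integrable derivative, so $v\mapsto\mathbb E[F(y+v)\mid u,z]$ is continuously differentiable. Its $t$th partial derivative at $0$ is

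$$a_J^{-1}\,\mathbb E[F\chi_t\mid u,z],\qquad\chi_t=\operatorname{sgn}\xi_{t,1}+\operatorname{sgn}\xi_{t,2}.$$

In particular,

$$G'(\theta)=a_J^{-1}\,\mathbb E\Big[F\sum_tz_t\chi_t\Big]. \tag{4.6}$$

For a level-$j$ spline $f=\sum_kf_k\Lambda_{j,k}$, put $\zeta_j(f)=\sum_kf_k\operatorname{sgn}\eta_{j,k}$. A shift of $y$ in the direction $(f(u_l))_l$ can also be produced by shifting the coefficients $\eta_{j,k}$. Computing the directional derivative in both ways gives

$$a_J^{-1}\sum_lf(u_l)\,\mathbb E[F\chi_l\mid u,z]=a_j^{-1}\,\mathbb E[F\zeta_j(f)\mid u,z]. \tag{4.7}$$

The spline $f$ may depend on $(u,z)$. The left side is the same at whichever level $f$ is represented.

Define

$$\kappa_{0,t}=\zeta_0(1),\qquad\kappa_{j,t}=\zeta_j(\rho_{j,u_t}-\rho_{j-1,u_t})\quad(1\le j\le J),\qquad\kappa_{*,t}=\chi_t-\zeta_J(\rho_{J,u_t}).$$

Regard $*$ as one more index, with $h_*=h_J$ and $a_*=a_J$. Apply equation 4.7 to $\rho_{j-1,u_t}$ at levels $j-1$ and $j$. The resulting identities telescope, and equation 4.6 becomes

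$$G'(\theta)=\sum_{j\in\{0,\dots,J,*\}}a_j^{-1}\,\mathbb E[FS_j],\qquad S_j=\sum_tz_t\kappa_{j,t}. \tag{4.8}$$

The spline $\rho_{j,u}-\rho_{j-1,u}$ has at most three nonzero level-$j$ coefficients, with absolute values $\frac12,1,\frac12$. They belong to nodes within distance $3h_j$ of $u$ that *are not touched by $u$*. Thus, for $1\le j\le J$, sample $t$ by itself tells nothing about the signs in $\kappa_{j,t}$. For all indices, $|\kappa_{j,t}|\le4$.

### 4.5 Isolated Samples

Fix $j\in\{1,\dots,J,*\}$ and write $h=h_j$. Divide time into consecutive blocks of length $\lceil1/(24Dh)\rceil$, the last possibly shorter. The number $N_j$ of blocks equals $1$ if $24DTh\le1$, and is at most $48DTh$ otherwise. In particular, $N_*=1$.

Call sample $t$ *isolated* if no other sample $l$ in its block has $|u_l-u_t|\le6h$. In a block of length $L$, the probability of isolation given $u_t=u$ is

$$q(u)=\big(1-\mu([u-6h,u+6h])\big)^{L-1}\ge\tfrac12.$$

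Let $\iota_t=1/q(u_t)$ if $t$ is isolated, and $\iota_t=0$ otherwise. Then $0\le\iota_t\le2$ and $\mathbb E[\iota_t\mid u_t]=1$. Write

$$S_j=X_j+Y_j,\qquad X_j=\sum_tz_t\kappa_{j,t}(1-\iota_t),\qquad Y_j=\sum_tz_t\kappa_{j,t}\iota_t. \tag{4.9}$$

The following bounds hold for every $\theta$. They are proved in appendixes A and B.

**Lemma 1.** *For $j\in\{1,\dots,J,*\}$, we have $|\mathbb E[FX_j]|\le C\sqrt{Tbh_j}$.*

**Lemma 2.** *For the same indices, $\mathbb E[FY_j]=0$ if $N_j=1$, and $|\mathbb E[FY_j]|\le Cb\sqrt{N_j}$ otherwise.*

We also have $\mathbb E|S_0|\le2\sqrt T$. Substituting in equation 4.8 and summing geometric series gives

$$|G'(\theta)|\le\frac C\alpha\Bigg(\sqrt T+\sum_{j=1}^J\sqrt{\frac{Tb}{h_j}}+\sum_{j:\,24DTh_j>1}b\sqrt{\frac T{h_j}}\Bigg)\le\frac{CTb}{\alpha\sqrt\gamma}. \tag{4.10}$$

Integrate over $\theta$, and restore the costs of conditioning, centering, and refreshing. In the original problem,

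$$|\mathbb E_\theta F-\mathbb E_0F|\le\frac{32}T+2\sqrt{D\gamma}+\frac{C|\theta|\,Tb\log T}{\sqrt\gamma}. \tag{4.11}$$

Choose first $\gamma$ small, then $c_0$ small, and finally $T_0$ large. This proves Proposition 1. ∎

## 5 Conclusions

For orthogonal noiseless mixtures of bounded sources with bounded densities, known up to a Lipschitz distortion, the best convergence exponent is determined by the memory. With $b=T^\beta$ bits and $\beta>0$, no such source allows a worst-case squared error below $T^{-2-2\min\{\beta,1\}-o(1)}$. The uniform law on $\Omega$ attains this exponent for every $\beta$. With polylogarithmic memory, the best exponent is the value $2$ proposed by Basak and Amari (1999).

The upper and lower bounds differ by at most a factor of order $\log^{12}T$. The exact logarithmic factors, the dependence on $n$, and the effect of several passes over the data are not determined here.

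## Appendix A: Proof of Lemma 1

Condition on all coefficients $\eta_{j,k}$, at all levels, and drop the index $j$. The $\omega_t$ are now i.i.d., and $\kappa_t$ is a fixed function of $(u_t,\xi_t)$. We follow the second moment of $M_t=\mathbb E[X\mid Z_t]$ along the stream, in the spirit of Braverman, Garg, and Woodruff (2020). Note that $M_0=0$.

Let $X^{(t)}$ be the value of $X$ when sample $t$ is deleted and the functions $q$ are left unchanged. Put $\Delta=X-X^{(t)}$. The state $Z_t$ is a function of $(Z_{t-1},\omega_t)$, and $\omega_t$ is independent of $(Z_{t-1},X^{(t)})$. Therefore

$$\mathbb EM_t^2-\mathbb EM_{t-1}^2\le\mathbb E\,\mathrm{Var}\big(\mathbb E[X\mid Z_{t-1},\omega_t]\,\big|\,Z_{t-1}\big)\le\mathbb E\big(\mathbb E[\Delta\mid Z_{t-1},\omega_t]\big)^2. \tag{A.1}$$

Explicitly,

$$\Delta=z_t\kappa_t(1-\iota_t)+\sum_lz_l\kappa_l\iota_l^{(t)}, \tag{A.2}$$

where $l\ne t$ runs over the samples in the block of $t$ with $|u_l-u_t|\le6h$, and $\iota^{(t)}_l$ is the isolation weight after the deletion. Isolated points are more than $6h$ apart, so at most two terms of this sum are nonzero. Hence $|\Delta|\le20$.

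Fix a value $\omega$ of $\omega_t$, with location in cell $k$. Then $\Delta$ has mean zero. For the first term this follows from the definition of $q$, and for the others from $\mathbb Ez_l=0$. Furthermore, $\Delta$ depends only on the unordered set of other samples in the block whose locations are within $12h$ of $u_t$.

Let $\mathcal P$ be the unordered set of samples $\omega_l$ in the block that precede $t$. Let $\mathcal P_k$ be its restriction to the window formed by cell $k$ and the twelve cells on each side. Averaging over the later samples gives

$$\mathbb E[\Delta\mid Z_{t-1},\omega_t=\omega]=\mathbb E[\psi_\omega(\mathcal P_k)\mid Z_{t-1}],$$

where $\psi_\omega(\mathcal P_k)$ has mean zero and is bounded by $20$. By Pinsker's inequality, the mean square of this expression is at most $C\,I(\mathcal P_k;Z_{t-1})$. The right side of equation A.1 is thus at most

$$CDh\sum_kI(\mathcal P_k;Z_{t-1}). \tag{A.3}$$

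Let $r\le T$ be the number of points in $\mathcal P$. The sum vanishes if $r=0$. Otherwise, let $\Pi$ be the law of a Poisson process whose intensity is $r$ times the law of $\omega_t$. The law of $\mathcal P$ is $\Pi$ conditioned on having $r$ points, an event of probability at least $1/(e\sqrt r)$. Consequently,

$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(\mathcal P\mid Z_{t-1})\,\|\,\Pi\big)=I(\mathcal P;Z_{t-1})+\mathrm{KL}\big(\mathrm{law}(\mathcal P)\,\|\,\Pi\big)\le b+\log(e\sqrt T)\le Cb. \tag{A.4}$$

Within one residue class of $k$ modulo $25$, the windows are disjoint, so the restrictions are independent under $\Pi$. Divergence from a product law is at least the sum of the marginal divergences. The expected marginal divergence for window $k$ is at least $I(\mathcal P_k;Z_{t-1})$. Summing over the $25$ classes gives

$$\sum_kI(\mathcal P_k;Z_{t-1})\le Cb.$$

Each increment in equation A.1 is therefore at most $Cbh$, and $\mathbb EM_T^2\le CTbh$. Since $F\in[0,1]$ is a function of $Z_T$,

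$$|\mathbb E[FX]|\le\mathbb E|M_T|\le C\sqrt{Tbh}.$$

Averaging over the coefficients completes the proof. ∎

## Appendix B: Proof of Lemma 2

For $j=*$ there is one block. If $t$ is isolated, then $\rho_{J,u_t}(u_l)$ equals $1$ for $l=t$ and $0$ otherwise. Equation 4.7 gives $\mathbb E[F\kappa_{*,t}\mid u,z]=0$, and hence $\mathbb E[FY_*]=0$.

Now let $1\le j\le J$. For a block $B$, put

$$\mathcal H=\big(u_t,\xi_t,\Phi(u_t)\big)_{t\in B},\qquad w=(\kappa_{j,t}\iota_t)_{t\in B},\qquad z_B=(z_t)_{t\in B}.$$

The block contributes $\langle z_B,w\rangle$ to $Y_j$, and its observations are determined by $(\mathcal H,z_B)$.

If $t$ is isolated, the nodes occurring in $\kappa_{j,t}$ are touched by no sample of the block. Different isolated samples use disjoint sets of nodes. Thus, given $(\mathcal H,z_B)$, the entries of $w$ are independent, centered, and bounded by $4$. If there is only one block, $F$ is a function of $(\mathcal H,z_B)$, so $\mathbb E[FY_j]=0$.

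With several blocks, the algorithm may learn about $w$ at other times. Let $\mathcal G$ consist of all coefficients of $\Phi$ and all $u_t,\xi_t$. Let $Z^-$ and $Z^+$ be the states before and after $B$, and put

$$\bar z=\mathbb E[z_B\mid\mathcal G,Z^-,Z^+],\qquad r_B=\langle\bar z,w\rangle.$$

The vector $z_B$ is independent of $(\mathcal G,Z^-)$, and $Z^+$ is a function of $(Z^-,\mathcal H,z_B)$. Hence $\bar z$ is a function of $(\mathcal H,Z^-,Z^+)$ alone. Its direction $e=\bar z/\|\bar z\|$, taken to be $0$ if $\bar z=0$, therefore belongs to a set $\mathcal E$ of at most $4^b$ vectors of norm at most $1$. This set is determined by $\mathcal H$.

Define

$$U=\max_{v\in\mathcal E}|\langle v,z_B\rangle|,\qquad U'=\max_{v\in\mathcal E}|\langle v,w\rangle|.$$

Hoeffding's inequality and a union bound, applied given $\mathcal H$, show that both variables have fourth moment at most $Cb^2$. Moreover,

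$$\|\bar z\|=\mathbb E[\langle e,z_B\rangle\mid\mathcal G,Z^-,Z^+]\le\mathbb E[U\mid\mathcal G,Z^-,Z^+],\qquad|r_B|\le\|\bar z\|\,U'.$$

The Jensen and Cauchy–Schwarz inequalities now give

$$\mathbb Er_B^2\le Cb^2. \tag{B.1}$$

The output $F$ is a function of $\mathcal G$, $Z^+$, and the later $z_t$. Those later variables are independent of $(\mathcal G,Z^-,z_B)$, so

$$\mathbb E[F\langle z_B,w\rangle]=\mathbb E[Fr_B].$$

Given $\mathcal G$ and all $z_t$ before $B$, the mean of $r_B$ is $\mathbb E[\langle z_B,w\rangle\mid\mathcal G,Z^-]=0$. The $r_B$ are therefore martingale differences, and

$$|\mathbb E[FY_j]|\le\Big(\sum_B\mathbb Er_B^2\Big)^{1/2}\le Cb\sqrt{N_j}. \tag{B.2}$$

∎

## Appendix C: Unrestricted Estimators

We prove Proposition 1 with $\theta_0=c_0/T^2$ for an arbitrary statistic $F\in[0,1]$. Fix $0<\gamma<1$, and now choose $J$ with $\gamma/(2T^2)<h_J\le\gamma/T^2$. Let

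$$\varphi=\mathrm{id}+\sum_{j=0}^Ja_j\sum_k\eta_{j,k}\Lambda_{j,k},\qquad a_j=\frac\varepsilon{16}\,h_j\,2^{-(J-j)/4}, \tag{C.1}$$

where the coefficients are independent with density $p(x)=\cos^2(\pi x/2)$ on $[-1,1]$. Since $\sum_j2a_j/h_j\le\varepsilon$, we have $\varphi\in\mathcal D_\varepsilon$. Shifting one coefficient by $v$ gives squared Hellinger distance

$$\int\big(\sqrt{p(x-v)}-\sqrt{p(x)}\big)^2dx\le\pi^2v^2/4.$$

Let $d_t$ be the distance from $u_t$ to the nearest other $u_l$. Then $\mathbb P(d_t<r)\le2DTr$. Except with probability $8D\gamma$, every $d_t$ is at least $4h_J$. On this event, let $j(t)$ be the least $j$ with $4h_j\le d_t$. Then $d_t<8h_{j(t)}$, so $\mathbb P(j(t)=j)\le16DTh_j$.

Condition on $(u,z)$ in this event. Add $\theta z_t/a_{j(t)}$ to the two level-$j(t)$ coefficients touched by $u_t$. This changes $y_t$ by $\theta z_t$ and changes no other $y_l$. Different samples use different coefficients. The squared Hellinger distance between the conditional laws of $y$ at $0$ and at $\theta$ is therefore at most $C\theta^2\sum_ta_{j(t)}^{-2}$. Its expectation over the event is at most

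$$C\theta^2T^2\sum_{j=0}^J\frac{h_j}{a_j^2}\le\frac{C\theta^2T^2}{h_J}\sum_{k\ge0}2^{-k/2}\le\frac{C\theta^2T^4}\gamma. \tag{C.2}$$

Total variation is at most Hellinger distance, so

$$|\mathbb E_\theta F-\mathbb E_0F|\le8D\gamma+C|\theta|T^2/\sqrt\gamma.$$

Choosing $\gamma$ and then $c_0$ small completes the proof. ∎

## References

Amari, S., & Cardoso, J.-F. (1997). Blind source separation: Semiparametric statistical approach. *IEEE Transactions on Signal Processing, 45*, 2692–2700.

Basak, J., & Amari, S. (1999). Blind separation of a mixture of uniformly distributed source signals: A novel approach. *Neural Computation, 11*, 1011–1034.

Braverman, M., Garg, S., & Woodruff, D. P. (2020). The coin problem with applications to data streams. In *Proceedings of FOCS*.

Chen, A., & Bickel, P. J. (2006). Efficient independent component analysis. *Annals of Statistics, 34*, 2825–2855.

Compton, S., & Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

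Diakonikolas, I., Gouleakis, T., Kane, D. M., & Rao, S. (2019). Communication and memory efficient testing of discrete distributions. In *Proceedings of COLT*. arXiv:1906.04709.

Dinur, I. (2020). On the streaming indistinguishability of a random permutation and a random function. In *Proceedings of EUROCRYPT*.

Dudeja, R., & Hsu, D. (2024). Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. *Annals of Statistics, 52*.

Jaeger, J., & Tessaro, S. (2019). Tight time-memory trade-offs for symmetric encryption. In *Proceedings of EUROCRYPT*.

Kao, Y.-C., Xu, M., & Zhang, C.-H. (2024). Choosing the $p$ in $L_p$ loss: Adaptive rates for symmetric mean estimation. In *Proceedings of COLT*.

Pensia, A., Gupta, D., Verchand, K. A., Sharan, V., & Vedantam, A. (2026). Memory-sample tradeoffs in high-dimensional statistics. arXiv:2612.42591.

Pham, D.-T. (2000). Blind separation of instantaneous mixture of sources based on order statistics. *IEEE Transactions on Signal Processing, 48*, 363–375.

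Quan, M., & Lin, Z. (2022). Optimal one-pass nonparametric estimation under memory constraint. arXiv:2208.08668.

Vrins, F., Lee, J. A., & Verleysen, M. (2007). A minimum-range approach to blind extraction of bounded sources. *IEEE Transactions on Neural Networks, 18*, 809–822.

Yatchew, A. (1997). An elementary estimator of the partial linear model. *Economics Letters, 57*, 135–143.
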